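# Recognizing exact Sherali-Adams and Lasserre relaxations at bounded treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

For a system of linear inequalities in 0-1 variables with treewidth $t$, Wainwright and Jordan showed that the Sherali-Adams (SA) and Lasserre relaxations reach the integer hull within $t+1$ steps. We ask whether bounded treewidth also makes it possible to tell how many steps a given system needs, a number known as its rank. Given a tree decomposition, rank zero (integrality of the polytope) can be recognized in time $2^{O(t^2)}$ times a polynomial. In contrast, for each fixed $t$ above an absolute constant and each $1\le q\le t$, deciding whether $q$ SA steps suffice is coNP-complete. For such $t$, it is NP-hard even to distinguish systems of SA rank at most 1 from systems of SA rank $t$ and Lasserre rank at least $\lfloor (t-3)/2\rfloor$. For periodic families of systems, the corresponding distinction is undecidable. The SA gap is as wide as possible unless P = NP, since rank at most 1 can be distinguished from rank $t+1$ in polynomial time.

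**Keywords:** Integer programming; lift-and-project rank; integral polytopes; moment polytopes; treewidth; fixed-parameter tractability; undecidability.

## 1 Introduction

A polytope $K\subseteq[0,1]^n$ is a relaxation of the convex hull $P$ of its 0-1 points. The procedures of Sherali and Adams [20] and of Lasserre [12] tighten this relaxation in steps, and the first step at which it equals $P$ is called the *rank*. Since step $q$ involves $n^{\Theta(q)}$ variables, it matters whether a formulation has rank one or rank twenty.

Treewidth gives a general bound on the rank. Wainwright and Jordan [23] associate with a system of constraints its *canonical hypergraph*, which records the variables in each constraint. They prove that if this hypergraph has treewidth $t$, then the SA rank is at most $t+1$. For linear constraints, the same bound holds for the Lasserre rank. Bienstock and Ozbay [2] obtained a related bound for packing problems. Later work has studied the size of exact formulations at bounded treewidth [1, 7]. It has also studied exactness over whole classes of problems, specified either by a hypergraph [4, 18] or by a set of permitted cost functions [21].

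These results do not say how to find the rank of the particular system at hand. Without a bound on treewidth, questions of this kind are hard. Recognizing integral polytopes is coNP-complete [15], even for set covering systems [6]. Hardness is also known for the Chvátal closure [5] and for finite convergence of the continuous Lasserre hierarchy [22]. At bounded treewidth, one might expect the difficulty to disappear. The rank has at most $t+2$ possible values, both $P$ and each SA relaxation have linear formulations of polynomial size, and exactness for any one cost vector can be tested in polynomial time.

In this paper, we show that this expectation is correct at step zero and, once $t$ exceeds an absolute constant, false at every SA step from 1 to $t$. Theorem 1 gives a fixed-parameter algorithm for recognizing integral polytopes in the unit cube, with arbitrary rational coefficients. Theorem 2 shows that it is NP-hard to tell whether the SA rank is at most 1 or equal to $t$, and Theorem 1 shows that neither end of this gap can be moved outward. Theorem 3 shows that for a periodic family, no algorithm decides whether one step suffices at every length. To our knowledge, none of these questions has previously been studied at bounded treewidth.

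## 2 Relaxations and tree decompositions

We recall the two hierarchies and the treewidth bound. The indexing of the steps is that of [13, 23].

### 2.1 Notation and set-up

A *system* is a list of affine functions $g_1,\dots,g_m$ with rational coefficients, called constraints. It defines
$$K:=\{x\in[0,1]^n \mid g_\ell(x)\ge 0 \text{ for all } \ell\},\qquad F:=K\cap\{0,1\}^n,\qquad P:=\operatorname{conv}F .$$
For a set $W$ of coordinates, a subscript $W$ denotes projection onto $W$. A *literal* is one of the functions $x_i$ or $1-x_i$. Polynomials are regarded as functions on $\{0,1\}^n$.

### 2.2 Sherali-Adams and Lasserre hierarchies

An *SA functional of order $q$* is a linear functional $\tilde E$ on polynomials of degree at most $q+1$ such that $\tilde E[1]=1$ and
$$\tilde E[\phi\, g]\ge0$$
whenever $\phi$ is a product of at most $q$ literals and $g$ is a constraint or a literal. Its *mean* is the vector $(\tilde E[x_i])_{i=1}^n$. The set of all such means is $S_q(K)$.

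If $\phi$ is a product of $k\le q$ literals with $\tilde E[\phi]>0$, then *conditioning* on $\phi$ gives the functional $h\mapsto \tilde E[\phi h]/\tilde E[\phi]$, which has order $q-k$. If $\tilde E[\phi]=0$, then $\tilde E[\phi x_i]=0$ for all $i$.

A *Lasserre functional of order $q$* is defined on polynomials of degree at most $2q+2$, and satisfies $\tilde E[1]=1$ and
$$\tilde E[h^2]\ge0\quad(\deg h\le q+1),\qquad \tilde E[g_\ell h^2]\ge 0\quad(\deg h\le q).$$
The means of these functionals form $L_q(K)$. We have $P\subseteq L_q(K)\subseteq S_q(K)$ and $L_0(K)=S_0(K)=K$. The SA rank is the least $q\ge0$ with $S_q(K)=P$, and the Lasserre rank is defined likewise.

### 2.3 The treewidth bound

A *tree decomposition* of a system is a tree whose nodes $\alpha$ carry sets of variables $B_\alpha$, called bags. The variables of each constraint must lie in a common bag, and the bags containing any given variable must form a nonempty subtree. The width is $\max_\alpha|B_\alpha|-1$, and the *treewidth* is the least possible width. We assume that a decomposition of width at most $t$, where $t\ge1$, is part of the input. For fixed $t$, one can be found in linear time [3].

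The junction tree theorem [14] states that distributions on the bags which agree on intersections are the marginals of one distribution on $\{0,1\}^n$. We use it in the following form, which is the argument of [23].

**Fact 1.** *For every SA functional $\tilde E$ of order $t$, there is a distribution $p$ on $\{0,1\}^n$ that agrees with $\tilde E$ on each function of a single bag. Every constraint with at most $t$ variables holds on the support of $p$.*

Indeed, $\tilde E$ is nonnegative on products of $t+1$ literals, so it defines consistent distributions on the bags. For the second assertion, multiply a constraint by the indicator of an assignment to its variables that violates it.

In particular, the SA rank is at most $t$ if every constraint has at most $t$ variables. At order $t+1$ the argument covers all constraints, so $S_{t+1}(K)=P$.

## 3 Tests for exactness

Our first result gives two tests that run in polynomial time for fixed treewidth.

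**Theorem 1.** *Given a system and a tree decomposition of width at most $t$, each of the following can be done in time $2^{O(t^2)}$ times a fixed polynomial in the input size:*

*(a) deciding whether $K=P$;*

*(b) reporting one true statement among "the SA rank is at least 2" and "the SA rank is at most $t$".*

**Remarks:**

(a) Part (a) applies in particular to set covering systems. Thus the recognition of ideal matrices, which is coNP-complete in general [6], is fixed-parameter tractable in the treewidth.

(b) The vertices of $K$ can have denominators exponential in $n$ even at bounded treewidth, so a dynamic program cannot simply tabulate their coordinates. Ours stops at the first subtree that is not integral. Until then, every face that it encounters is a 0-1 polytope.

Both tests use the polytopes
$$C_\alpha:=\operatorname{conv}F_{B_\alpha},\qquad Q:=\{x\mid x_{B_\alpha}\in C_\alpha\text{ for all }\alpha\}.$$
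Note that $P\subseteq Q\subseteq K$. Standard dynamic programming computes all the sets $F_{B_\alpha}$. Enumerating affinely independent subsets of $F_{B_\alpha}$ then gives an inequality description of $C_\alpha$ in time $2^{O(t^2)}$. Hence the inclusions $K\subseteq Q$ and $S_1(K)\subseteq Q$ can be tested by linear programming within the stated time. If $F$ is empty, these tests settle both parts, so we assume $F\neq\emptyset$.

### 3.1 Proof of Theorem 1(a)

We have $K=P$ if and only if $K\subseteq Q$ and $Q$ is integral. It remains to test the integrality of $Q$.

Root the tree, and duplicate bags so that each node has at most two children. Let $V_\alpha$ be the union of the bags in the subtree at $\alpha$. Let $Q_\alpha\subseteq\mathbb R^{V_\alpha}$ be defined by the conditions $x_{B_\gamma}\in C_\gamma$ for $\gamma$ in that subtree.

For adjacent nodes $\alpha$ and $\beta$, both $C_\alpha$ and $C_\beta$ project onto $\operatorname{conv}F_{B_\alpha\cap B_\beta}$. Therefore every point of $Q_\alpha$ extends, one bag at a time, to a point of $Q$. Thus each $Q_\alpha$ is a projection of $Q$, and $Q$ is integral if and only if every $Q_\alpha$ is integral.

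**Definition 1 (Profiles).** Let $R$ be $C_\alpha$ or $Q_\alpha$. For a tuple $X$ of $t+2$ 0-1 points of $R$, with repetitions allowed, let $G(X)$ be the smallest face of $R$ containing them. The *profile* of $X$ is the pair
$$(T,A):=\big(X_{B_\alpha},\ (\operatorname{aff}G(X))_{B_\alpha}\big).$$
We write $\Pi(R)$ for the set of all profiles.

For a child $\beta$ of $\alpha$ and a set $Y\subseteq \mathbb R^{B_\beta}$, let $Y^\uparrow$ be the set of points of $\mathbb R^{B_\alpha}$ that agree with some point of $Y$ on $B_\alpha\cap B_\beta$. Appendix A proves the following lemma.

**Lemma 1 (Propagation of profiles).** *Consider all choices of $(T_0,A_0)\in\Pi(C_\alpha)$ and of $(T_\beta,A_\beta)\in\Pi(Q_\beta)$ for each child $\beta$ of $\alpha$. For each choice, put $A:=A_0\cap\bigcap_\beta A_\beta^\uparrow$.*

*(a) The set $\Pi(Q_\alpha)$ consists of the pairs $(T_0,A)$ arising from choices in which every $T_\beta$ agrees with $T_0$, entry by entry, on $B_\alpha\cap B_\beta$.*

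*(b) Suppose that every $Q_\beta$ is integral. Then $Q_\alpha$ fails to be integral if and only if, for some choice, $A$ is a single non-integral point that lies in $\operatorname{conv}T_0\cap\bigcap_\beta(\operatorname{conv}T_\beta)^\uparrow$.*

The algorithm works upward from the leaves. At each node it applies Lemma 1(b), and stops if $Q_\alpha$ is not integral. Otherwise it computes $\Pi(Q_\alpha)$ by Lemma 1(a).

In a profile of an integral polytope, the affine space is spanned by at most $t+2$ 0-1 points. Each stored table therefore has at most $2^{2(t+1)(t+2)}$ entries, and each entry has size polynomial in $t$ when its affine space is kept in reduced echelon form. Processing a node requires $2^{O(t^2)}$ linear algebra and linear programming computations of size polynomial in $t$. □

### 3.2 Proof of Theorem 1(b)

If $S_1(K)\not\subseteq Q$, then the rank is at least 2. Suppose that $S_1(K)\subseteq Q$. We show that $S_t(K)=P$.

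Merge each bag that is contained in an adjacent bag into that bag, which leaves $Q$ unchanged. Let $\tilde E$ have order $t$, and let $p$ be as in Fact 1. It suffices to show that the marginal $p_B$ is supported on $F_B$ for every bag $B$, since $p$ is then supported on $F$.

First let $W$ be a nonempty subset of a bag with $|W|\le t$, and suppose that $p_W(a)>0$. We claim that $a\in F_W$. Pick $i\in W$ and condition $\tilde E$ on $x_{W\setminus\{i\}}=a_{W\setminus\{i\}}$. The resulting mean $\mu$ lies in $S_1(K)\subseteq Q$, so $\mu_W$ is a convex combination of points of $F_W$. All these points agree with $a$ on $W\setminus\{i\}$. Since $|\mu_i-a_i|<1$, one of them also agrees with $a$ at $i$. This proves the claim.

Now suppose that $p_B(a)>0$ for some $a\notin F_B$. By the claim, $|B|=t+1$. After complementing variables, we may assume $a=0$. Applying the claim to $B\setminus\{i\}$ shows that every unit vector $e_i$, $i\in B$, lies in $F_B$.

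Deleting $B$ splits the tree into branches. The variables of each branch meet $B$ in a proper subset, so some point of $F$ vanishes on that subset. Define $x^*$ to be zero on $B$ and to agree with such a point on each branch. Any constraint $g$ violated by $x^*$ has all its variables in $B$. For such a constraint and any $i\in B$,
$$0\le \tilde E\Big[g\prod_{j\in B\setminus\{i\}}(1-x_j)\Big]=p_B(0)g(0)+p_B(e_i)g(e_i),$$
and hence $g(e_i)>0$.

For every variable $j$, there is a point $x^{j}\in F$ that agrees with $x^*$ at $j$ and restricts to a unit vector on $B$. If $j\in B$, extend $e_i$ for some $i\ne j$. Otherwise, choose $i\in B$ that does not occur in the branch containing $j$, extend $e_i$ to a point of $F$, and overwrite this point by $x^*$ on that branch.

Give $x^*$ probability $\epsilon$, and spread the remaining probability evenly over the points $x^j$. For small $\epsilon>0$, this distribution is an SA functional of order one. Indeed, if a literal in $x_j$ times a constraint is negative at $x^*$, then it is positive at $x^j$ and nonnegative on all of $F$.

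The mean of this distribution satisfies $\sum_{i\in B}\mu_i=1-\epsilon$. But $0\notin F_B$ implies that $\sum_{i\in B}x_i\ge1$ on $Q$. This contradicts $S_1(K)\subseteq Q$. □

## 4 Hardness of the rank

We turn to the steps between 1 and $t$.

### 4.1 Statement of results

**Theorem 2.** *There is an absolute constant $t_0$ such that the following hold for each fixed $t\ge t_0$ and for systems of treewidth at most $t$.*

*(a) It is NP-hard to distinguish systems with $S_1(K)=L_1(K)=P$ from systems whose SA rank is $t$ and whose Lasserre rank is at least $\lfloor (t-3)/2\rfloor$.*

*(b) For each $q$ with $1\le q\le t$, deciding whether $S_q(K)=P$ is coNP-complete.*

A *periodic family* $(K_N)_{N\ge1}$ has a block $x^{(0)}$ of global variables and blocks $x^{(1)},\dots,x^{(N)}$ of a common size. It is specified by three systems. The first is imposed on $(x^{(0)},x^{(1)})$, the second on $(x^{(0)},x^{(j-1)},x^{(j)})$ for $2\le j\le N$, and the third on $(x^{(0)},x^{(N)})$.

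**Theorem 3.** *Fix $t\ge t_0$. Given a periodic family whose members all have treewidth at most $t$, it is undecidable whether every member has SA rank at most 1. This remains true under the promise that otherwise, for all sufficiently large $N$, the SA rank is $t$ and the Lasserre rank is at least $\lfloor (t-3)/2\rfloor$.*

**Remarks:**

(a) By Theorem 1, distinguishing SA rank at most 1 from SA rank $t$ becomes a polynomial-time problem if 1 is replaced by 0, or if $t$ is replaced by $t+1$.

(b) Unless P = NP, every polynomial-time computable upper bound on the SA rank is at least $t$ on infinitely many systems of treewidth at most $t$ and rank at most 1. In this sense, no efficient analysis can always improve on the bound of [23] by more than one step, even when the true rank is at most 1.

(c) In Theorems 2(a) and 3, all constraints come from one finite list of inequalities, up to renaming variables. The list does not depend on $t$.

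### 4.2 Links

All the reductions pass through the following problem.

**Definition 2 (Matches).** An *instance* $I$ consists of a starting point $(\xi_0,\eta_0)$ and a list of maps
$$(\xi,\eta)\mapsto(a_i\xi+b_i,\ a_i'\eta+b_i'),\qquad i=1,\dots,r.$$
All the data are finite binary fractions in $[0,1]$. A vector $\sigma\in\{0,1\}^r$ selects a subsequence of the maps, which are applied in order to the starting point. We require the result to lie in $[0,1]^2$ for every $\sigma$. We call $\sigma$ a *match* if the two coordinates of the result are equal.

Deciding whether a match exists is NP-hard. Given a SUBSET SUM instance with positive weights $w_1,\dots,w_r$ and target $w_0$, choose $2^M\ge w_0+\dots+w_r$. Start at $(0,w_0/2^M)$, and let the $i$th map add $w_i/2^M$ to $\xi$.

The next lemma, proved in Appendix B, turns an instance into a system $\Gamma(I)$ that we call a *link*. A link has two distinguished variables $y,y'$, its *terminals*. We write $P_{ab}$ for the convex hull of its feasible 0-1 points with $(y,y')=(a,b)$.

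**Lemma 2 (Links).** *There are an absolute constant $t_0\ge 6$ and a polynomial-time construction of a link $\Gamma(I)$ with the following properties. Its constraints come from a fixed finite list and have at most $t_0$ variables each. It has a tree decomposition of width at most $t_0$ with both terminals in every bag. Moreover:*

*(a) All four sets $P_{ab}$ are nonempty. The faces $y=0$ and $y=1$ of the polytope defined by $\Gamma(I)$ are integral.*

*(b) If $I$ has no match, then $P_{01}+P_{10}\subseteq P_{00}+P_{11}$.*

*(c) If $I$ has a match, then there are 0-1 points $\gamma^0\in P_{01}$ and $\gamma^1\in P_{10}$ with the following property. Every distribution on feasible 0-1 points whose mean lies on the segment $[\gamma^0,\gamma^1]$ is supported on $\{\gamma^0,\gamma^1\}$.*

*(d) Suppose that the maps of $I$ preserve $[0,1]^2$, and let $I_N$ repeat their list $N$ times. Then $(\Gamma(I_N))_N$ is a periodic family, computable from $I$, in which the terminals are global variables.*

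Minimizing a linear cost over the other variables of a link leaves an interaction between its terminals. Part (b) says that without a match, this interaction is always attractive, that is, submodular. Part (c) says that with a match, a suitable cost makes the link enforce $y'=1-y$.

### 4.3 Proof of Theorem 2(a)

A *pair system* $\Psi$ has variables $z_i$ and constraints of the forms $z_i\le z_j$ and $z_i+z_j\le1$, with $i\neq j$. Form a new system $\Psi[I]$ as follows. For each constraint $z_i+z_j\le1$, introduce a fresh copy of $\Gamma(I)$, identify its terminal $y$ with $z_j$, and replace the constraint by $z_i\le y'$.

Suppose that $\Psi$ has treewidth at most $t$, where $t\ge t_0$. Then so does $\Psi[I]$. For each link, attach the bag $\{z_i,z_j,y'\}$ to a bag containing $z_i$ and $z_j$, and attach the decomposition of the link to the new bag.

**Proposition 1.** *If $I$ has no match, then $\Psi[I]$ has SA rank at most 1. If $I$ has a match, then in both hierarchies the rank of $\Psi[I]$ is at least that of $\Psi$.*

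*Proof.* Suppose there is no match, and let $\mu$ be the mean of an SA functional of order one. Fix a link. Conditioning on its terminal $y$ and using Lemma 2(a), we see that the restriction of $\mu$ to the link is the mean of a distribution on its feasible 0-1 points.

Let $\pi_{ab}$ be the probability of $(y,y')=(a,b)$. By Lemma 2(b), we can move mass $\min(\pi_{01},\pi_{10})$ out of each of $P_{01},P_{10}$ and into each of $P_{00},P_{11}$ without changing the mean. Thus we may assume $\min(\pi_{01},\pi_{10})=0$.

We now apply classical threshold rounding. Draw $\theta$ uniformly from $[0,1]$. Set each variable $z_i$ and each terminal to 1 exactly when its coordinate in $\mu$ exceeds $\theta$. All constraints $z_i\le z_j$ and $z_i\le y'$ then hold. The terminals of each link have law $\pi$, because a law with $\min(\pi_{01},\pi_{10})=0$ is determined by its means. Finally, sample the remaining variables of each link from its distribution, conditionally on its terminals. We obtain a random feasible point with mean $\mu$, so $\mu\in P$.

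Now suppose there is a match. Let $\iota(z)$ extend $z$ by giving each link with $y=z_j$ the value $(1-z_j)\gamma^0+z_j\gamma^1$. Every coordinate of $\iota$ is 0, 1 or a literal. Under this substitution, $z_i\le y'$ becomes $z_i+z_j\le1$. Each constraint of a link becomes a nonnegative combination of $z_j$ and $1-z_j$.

It follows that if $\tilde E$ has order $q$ for $\Psi$, then $h\mapsto\tilde E[h\circ\iota]$ has order $q$ for $\Psi[I]$, in either hierarchy. In the Lasserre case we use the identity $\phi h^2=(\phi h)^2$ for a literal $\phi$. If $\tilde E$ has mean $\mu$, the new functional has mean $\iota(\mu)$.

Suppose that $\iota(\mu)$ is the mean of a distribution on feasible 0-1 points of $\Psi[I]$. By Lemma 2(c), every link satisfies $y'=1-y$ on the support. Thus $z$ is feasible for $\Psi$ on the support, and $\mu$ lies in the integer hull of $\Psi$. Exactness at order $q$ for $\Psi[I]$ therefore implies exactness at order $q$ for $\Psi$. □

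Section 5 constructs two pair systems of treewidth at most $t$. One has SA rank $t$, and the other has Lasserre rank at least $\lfloor(t-3)/2\rfloor$. Let $\Psi_t$ be their disjoint union. It satisfies both lower bounds, since the variables of either part can be set to zero.

Every constraint of $\Psi_t[I]$ has at most $t$ variables, so its SA rank is at most $t$ by Fact 1. By Proposition 1, the map $I\mapsto\Psi_t[I]$ is the required reduction. □

### 4.4 Proof of Theorem 2(b)

For fixed $q$, the SA functionals of order $q$ form a polytope with a description of polynomial size. If $S_q(K)\ne P$, then some vertex of this polytope has its mean outside $P=S_{t+1}(K)$, which can be verified by linear programming. Hence the problem is in coNP. Part (a) gives hardness for $q<t$.

For $q=t$ we need a constraint with $t+1$ variables. Take variables $z_0,\dots,z_t$ and impose
$$z_0+\dots+z_t\ge 3/4. \tag{1}$$
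Let $H$ be the graph on $\{0,\dots,t\}$ whose only edges form the cycle $12,23,34,41$. For each edge $ij$, add a variable $s_{ij}$ with
$$|z_i-z_j|\le s_{ij}\le\min(z_i+z_j,\ 2-z_i-z_j). \tag{2}$$
At 0-1 points this says $z_iz_j=(z_i+z_j-s_{ij})/2$. Finally, add one link $\Gamma(I)$ and a variable $w$, with
$$z_3+z_4-1\le y\le\min(z_3,z_4),\qquad w\le\min(z_1,z_2,y').$$

The bags $\{z_0,\dots,z_t\}$, $\{z_i,z_j,s_{ij}\}$ and $\{z_1,z_2,z_3,z_4,y,y',w\}$, together with those of the link, give a decomposition of width $t$. Let $F^+$ be the set of 0-1 points satisfying all constraints except possibly (1). Thus $F$ consists of the points of $F^+$ with $z\neq0$. We claim that $S_t(K)=P$ if and only if $I$ has no match.

**Case 1: $I$ has a match.** For $z\in\{0,1\}^{t+1}$, let $x(z)\in F^+$ be the point at which $y=z_3z_4$, the link equals $\gamma^{y}$, and $w=z_1z_2(1-y)$. Let $\kappa(z)$ be the number of components of the subgraph of $H$ induced by the support of $z$. Consider the affine function
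$$f:=\sum_{i=0}^t z_i-\sum_{ij\in\{23,34,41\}}\frac{z_i+z_j-s_{ij}}2-w-1 .$$
At any point of $F^+$ with $y'=1-y$, we have
$$f\ \ge\ \sum_i z_i-\sum_{ij\in H}z_iz_j+z_1z_2z_3z_4-1\ =\ \kappa(z)-1,$$
with equality at $x(z)$.

Give $x(0)$ probability $\epsilon$, and spread the remaining probability evenly over the points $x(z)$ with $\kappa(z)=1$. We check that this is an SA functional of order $t$ for small $\epsilon>0$. The only violation on its support is that of (1) at $x(0)$, and (1) is strict at the other points. It therefore suffices to find, for any $t$ coordinates, a point $x(z)$ with $\kappa(z)=1$ that agrees with $x(0)$ on them.

Agreement in one coordinate is implied by one equation. We use $z_i=0$ for $z_i$, the equation $z_i=z_j$ for $s_{ij}$, the equation $z_1=0$ for $w$, and $z_3=0$ for any variable of the link. Any $t$ such equations in $t+1$ unknowns have a nonzero solution over $\mathbb F_2$. The indicator of one component of its support is again a solution, and has $\kappa=1$.

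The mean $\mu$ of this functional satisfies $f(\mu)=-\epsilon$, and its restriction to the link lies on $[\gamma^0,\gamma^1]$. By Lemma 2(c), a distribution on $F$ with mean $\mu$ would satisfy $y'=1-y$, and hence $f\ge0$, on its support. Thus $\mu\notin P$.

**Case 2: $I$ has no match.** Let $\tilde E$ have order $t$ and mean $\mu$. By Fact 1, $\mu$ is the mean of a distribution on $F^+$. Write $p(C)$ for the probability that the support of $z$ is $C$. We first show that
$$(|C|-3/4)\,p(C)\ge (3/4)\,p(\emptyset) \tag{3}$$
whenever $C$ is the vertex set of a path with one, two or three vertices in the 4-cycle.

Choose $i\in C$ adjacent to all other vertices of $C$, and put
$$\phi:=\prod_{j\notin C}(1-z_j)\prod_{j\in C\setminus\{i\}}(1-s_{ij}).$$
This is a product of $t$ literals. Multiplying (2) by $\phi$ gives $\tilde E[\phi z_j]=\tilde E[\phi z_i]$ for all $j\in C$.

If $\psi$ is a product of $t$ literals containing the factor $z_i$, then (2) gives $\tilde E[\psi(1-s_{ij})]=\tilde E[\psi z_j]$. If $\psi$ contains $1-z_i$ instead, it gives $\tilde E[\psi(1-s_{ij})]=\tilde E[\psi(1-z_j)]$. Replacing the factors $1-s_{ij}$ one at a time, we obtain
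$$\tilde E[\phi z_i]=p(C),\qquad \tilde E[\phi(1-z_i)]=p(\emptyset).$$
Multiplying (1) by $\phi$ now yields (3).

Let $\ell$ be any affine function that is nonnegative on $F$. We must show that $\ell(\mu)\ge0$. Let $f(z)$ be the minimum of $\ell$ over the points of $F^+$ with the given $z$. Identifying $z$ with its support, we have $f(C)\ge0$ for $C\neq\emptyset$, and $\ell(\mu)\ge\sum_Cp(C)f(C)$.

The contribution of $w$ and the link to $f$ has the form $h(z_1z_2,z_3z_4)$, where
$$h(a,y)=\min\{c_w w+h_\Gamma(y,y')\mid w,y'\in\{0,1\},\ w\le a,\ w\le y'\}.$$
Here $c_w$ is the coefficient of $w$ in $\ell$, and $h_\Gamma(y,y')$ is the minimum cost of the link over $P_{yy'}$. By Lemma 2(b), $h_\Gamma$ is submodular. Taking the coordinatewise minimum and maximum of minimizers for $h(0,1)$ and $h(1,0)$ shows that $h$ is also submodular. Consequently
$$f(z)=(\text{affine in } z)+\sum_{ij\in H}c_{ij}z_iz_j+c\,z_1z_2z_3z_4\qquad\text{with } c\le0 .$$

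For $k=1,2,3$, let $\Sigma_k\ge 0$ be the sum of $f$ over the four paths with $k$ vertices in the cycle. Comparing coefficients gives
$$f(\emptyset)+\Sigma_2=\Sigma_1+f(\{1,2,3,4\})-c\ge0,\qquad \Sigma_1+\Sigma_3=2\Sigma_2 .$$
Together with (3), these identities imply
$$\ell(\mu)\ge p(\emptyset)\big(f(\emptyset)+3\Sigma_1+\tfrac35\Sigma_2+\tfrac13\Sigma_3\big)\ge p(\emptyset)\big(-1+\tfrac35+\tfrac23\big)\Sigma_2\ge0 .$$
Hence $\mu\in P$. □

### 4.5 Proof of Theorem 3

The modified Post correspondence problem is undecidable [10]. Its input is a list of pairs of binary words $(u_0,v_0),\dots,(u_r,v_r)$. It asks whether
$$u_0u_{i_1}\cdots u_{i_k}=v_0v_{i_1}\cdots v_{i_k}$$
for some $k\ge0$ and some indices $i_1,\dots,i_k\in\{1,\dots,r\}$.

We encode concatenation by affine maps, in the manner of Paterson [16]. The empty word has code $1/2$, and appending a bit $\delta$ changes a code $\xi$ to $(\xi+\delta)/2$. Distinct words have distinct codes, since the binary expansion of the code is the reversed word followed by a final 1.

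Let $I$ start at the codes of $(u_0,v_0)$, and let its $i$th map append $(u_i,v_i)$. These maps preserve $[0,1]^2$. If the correspondence problem has no solution, then no $I_N$ has a match. If it has a solution with $k$ indices, then $I_N$ has a match for every $N\ge k$. By Lemma 2(d), the systems $\Psi_t[I_N]$ form a periodic family, and Section 4.3 gives the stated ranks. □

## 5 Examples of large rank

We now supply the two pair systems used in Section 4.3. Throughout, $t\ge6$.

### 5.1 Sherali-Adams rank $t$

Take variables $z_0,\dots,z_t$, and variables $a_{ij}^1,a_{ij}^2$ for each ordered pair $i\neq j$. Impose $a_{ij}^k\le z_i$. For each unordered pair $\{i,j\}$, require any two of $a_{ij}^1,a_{ij}^2,a_{ji}^1,a_{ji}^2$ to have sum at most 1. One bag containing all the $z_i$, and one bag of size six for each unordered pair, give a decomposition of width $t$.

Put $f:=1+(t-1)\sum_i z_i-\sum_{i,j,k} a_{ij}^k$. If exactly $s$ of the $z_i$ equal 1, then at most $st-\binom s2$ of the other variables equal 1. Hence $f\ge(s-1)(s-2)/2\ge0$ on $F$.

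An *$i$-star* is a point at which $z_i=1$, exactly one of $a_{ij}^1,a_{ij}^2$ equals 1 for each $j\ne i$, and all other variables vanish. Stars are feasible and have $f=0$. The origin is feasible and has $f=1$. Define
$$\tilde E[h]:=(1+\epsilon)\cdot(\text{average of } h \text{ over all stars})-\epsilon\, h(0).$$
Then $\tilde E[f]=-\epsilon$. We show that $\tilde E$ has order $t-1$ for small $\epsilon>0$. Each product $\phi g$ in the definition is nonnegative on $F$. It therefore suffices to show that if $\phi g$ is positive at the origin, then it is positive at some star.

Say that $i$ *owns* $z_i$ and the variables $a_{ij}^k$. The product $\phi$ involves at most $t-1$ variables, so at least two indices own none of them. For each such index $i$, we have $\phi=1$ on all $i$-stars. Since $g(0)>0$, there are two cases.

- If all variables of $g$ have one owner, choose one of these indices that differs from that owner.
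- Otherwise $g=1-a_{ij}^k-a_{ji}^l$. Every index has a star at which both of these variables vanish.

Thus $S_{t-1}(K)\ne P$, and Fact 1 shows that the SA rank is exactly $t$.

### 5.2 Lasserre rank at least $\lfloor(t-3)/2\rfloor$

This example adapts the parity argument of Grigoriev [9] and Schoenebeck [19], with one variable for each local assignment as in [8].

Let $G$ be the grid graph with $r:=t-2$ rows and $2r$ columns. Write $\delta(v)$ for the set of edges at a vertex $v$, and choose bits $c_v$ with odd sum. Take a variable $z_e$ for each edge. Take also a variable $a_{v,b}$ for each vertex $v$ and each $b\in\{0,1\}^{\delta(v)}$ of parity $c_v$. For $e\in\delta(v)$, impose $a_{v,b}\le z_e$ if $b_e=1$, and $a_{v,b}+z_e\le1$ if $b_e=0$. The parity conditions cannot hold at all vertices, so
$$\sum_{v,b}a_{v,b}\le |V(G)|-1\quad\text{on } P. \tag{4}$$

To bound the treewidth, scan the vertices column by column. At most $r+1$ edges join scanned to unscanned vertices, and each new vertex introduces at most two further edges. This gives bags of size at most $r+3=t+1$, with $\delta(v)$ contained in the bag for $v$. Each $a_{v,b}$ goes into an additional bag with $\delta(v)$.

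For an edge set $J$, put $\chi_J:=\prod_{e\in J}(1-2z_e)$. Let $\nu_w$ be the uniform distribution on edge assignments that satisfy the parity condition at every vertex other than $w$. If $J$ is not a cut, then $\chi_J$ has mean zero under $\nu_w$. If $J$ is the cut of a vertex set $U$ with $w\notin U$, then $\chi_J$ equals $\prod_{v\in U}(-1)^{c_v}$ throughout the support of $\nu_w$. Thus the mean of $\chi_J$ depends only on the component of $G-J$ containing $w$.

Call $J$ *$k$-small* if it is covered by at most $k$ sets $\delta(v)$, and put $d:=\lfloor(r-1)/2\rfloor$. Each $\delta(v)$ meets the edges of only one row and one column. A $2d$-small set $J$ therefore leaves some row and some column intact, and all intact columns lie in one component of $G-J$. Define $\tilde E[\chi_J]$ to be the mean of $\chi_J$ under $\nu_w$, for any $w$ in an intact column.

Substitute the indicator of $z_{\delta(v)}=b$ for $a_{v,b}$. A polynomial of degree $k$ becomes a combination of characters of $k$-small sets. Hence $\tilde E$ is defined on all polynomials of degree at most $2d$.

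Call two $d$-small sets equivalent if their symmetric difference is a cut. For inequivalent $J,J'$, we have $\tilde E[\chi_J\chi_{J'}]=0$. If $J,J',J_0$ are equivalent, choose $w$ in a column left intact by all three, which is possible since $3d<2r$. The three pairwise products of their characters are constant under $\nu_w$, so
$$\tilde E[\chi_J\chi_{J'}]=\tilde E[\chi_J\chi_{J_0}]\,\tilde E[\chi_{J'}\chi_{J_0}].$$
The moment matrix on $d$-small sets is therefore block diagonal, with positive semidefinite blocks of rank one.

After substitution, each constraint $g$ is a 0-1 valued function of a single set $\delta(v)$. Hence $\tilde E[gh^2]=\tilde E[(gh)^2]\ge0$ for $\deg h\le d-1$. So $\tilde E$ is a Lasserre functional of order $d-1$.

Finally, $\tilde E[\chi_{\delta(v)}]=(-1)^{c_v}$, so $\tilde E[\sum_b a_{v,b}]=1$ for every $v$. This violates (4), and the Lasserre rank is at least $d=\lfloor(t-3)/2\rfloor$.

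## 6 Conclusion

For linear 0-1 systems of fixed treewidth $t\ge t_0$, we have determined the complexity of recognizing exactness at every step of the SA hierarchy. The problem is polynomial at step zero and coNP-complete at steps $1,\dots,t$. From step $t+1$ on, the answer is always yes, by the theorem of Wainwright and Jordan.

Two ranges remain open. We have not optimized $t_0$, and we do not know the smallest treewidth at which hardness begins. For the Lasserre hierarchy, our hardness results cover the steps $1\le q<\lfloor(t-3)/2\rfloor$, but not the remaining steps up to $t$. By Proposition 1, any pair system of treewidth $t$ with larger Lasserre rank would extend this range.

## A Proof of Lemma 1

Let $x\in Q_\alpha$. Let $G$, $G_0$ and $G_\beta$ be the smallest faces of $Q_\alpha$, $C_\alpha$ and $Q_\beta$ containing $x$, $x_{B_\alpha}$ and $x_{V_\beta}$, respectively. The affine hull of such a face is defined by the inequalities that are tight at the point.

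A description of $Q_\alpha$ is obtained by combining descriptions of $C_\alpha$ and the $Q_\beta$. Moreover, $V_\beta\cap B_\alpha=B_\beta\cap B_\alpha$, and the sets $V_\beta\setminus B_\alpha$ are pairwise disjoint. Therefore
$$(\operatorname{aff}G)_{B_\alpha}=\operatorname{aff}G_0\cap\bigcap_\beta\big((\operatorname{aff}G_\beta)_{B_\beta}\big)^\uparrow. \tag{5}$$

A tuple of 0-1 points of $Q_\alpha$ amounts to tuples in $C_\alpha$ and the $Q_\beta$ that agree on shared variables. The smallest face containing a tuple is the smallest face containing its average. Applying (5) to this average proves (a).

For (b), suppose first that some choice gives $A=\{p\}$ with the stated properties. Let $X_\beta$ be a tuple with profile $(T_\beta,A_\beta)$. The conditions $x_{B_\alpha}\in G(T_0)$ and $x_{V_\beta}\in G(X_\beta)$ define a face of $Q_\alpha$. This face is nonempty, because $p$ extends into each $V_\beta$ by a convex combination of $X_\beta$. All its points restrict to the non-integral point $p$ on $B_\alpha$. Hence $Q_\alpha$ is not integral.

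Conversely, let $x$ be a non-integral vertex of $Q_\alpha$, and put $p:=x_{B_\alpha}$. If $p$ were integral, fixing the coordinates in $B_\alpha$ to $p$ would give a face containing $x$ that is a product of faces of the integral polytopes $Q_\beta$. So $p$ is not integral. Since $G=\{x\}$, the right side of (5) equals $\{p\}$.

By Carathéodory's theorem in $\mathbb R^{B_\beta}$, there is a tuple $X_\beta$ of $t+2$ vertices of $G_\beta$ whose projections contain $x_{B_\beta}$ in their convex hull. Choose $T_0$ in $G_0$ in the same way. Since $G(X_\beta)\subseteq G_\beta$ and $G(T_0)\subseteq G_0$, the corresponding profiles satisfy
$$p\in\operatorname{conv}T_0\cap\bigcap_\beta(\operatorname{conv}T_\beta)^\uparrow\subseteq A\subseteq\{p\},$$
as required. □

## B Proof of Lemma 2

We first express the statement that $\sigma$ is not a match as the solvability of a linear program, and then embed that program in a 0-1 system. Encoding arithmetic by small 0-1 polytopes is an idea used by Průša and Werner [17]. Running sums appear in hardness proofs at bounded treewidth for integer variables with large ranges [11].

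**The program.** A *program* is a sequence of instructions on real unknowns in $[0,1]$. An instruction has one of the forms
$$u=0,\qquad u=1,\qquad u+v=w,\qquad u\le v,$$
or is a *selection* with a bit $\sigma_i$. A selection requires $(w_1,\dots,w_4)$ to equal $(u_1,\dots,u_4)$ if $\sigma_i=0$, and $(v_1,\dots,v_4)$ if $\sigma_i=1$.

An unknown may be repeated within an instruction. Thus $v+v=u$ halves $u$. By halving and adding, we can multiply an unknown by any binary fraction in $[0,1]$, while keeping only a bounded number of intermediate values at a time.

The program for $I$ begins with two unconstrained unknowns $\lambda,\lambda'$. It maintains the seven quantities
$$\lambda,\quad \lambda',\quad \lambda\xi,\quad\lambda\eta,\quad\lambda'\xi,\quad\lambda'\eta,\quad\tau,$$
where $(\xi,\eta)$ is the current point. The four products are initialized by multiplying $\lambda$ and $\lambda'$ by the constants $\xi_0$ and $\eta_0$. Stage $i$ computes $a_i(\lambda\xi)+b_i\lambda$ and its three analogues. It then uses one selection, with bit $\sigma_i$, to choose between the old and new values.

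The quantity $\tau$ starts at 1, and is halved once for each digit after the binary point in each constant of $I$, as that constant is used. We let every stage mention all seven quantities, adding vacuous instructions $u\le u$ if necessary. The program ends by requiring
$$\lambda\eta+\lambda'\xi+\tau\le\lambda\xi+\lambda'\eta. \tag{6}$$

At the end, $\xi$ and $\eta$ are integer multiples of $\tau>0$. If $\xi=\eta$, then (6) fails. Otherwise it holds for $(\lambda,\lambda')=(1,0)$ or $(0,1)$, and all intermediate values then lie in $[0,1]$. Hence
$$\text{the program is solvable for }\sigma\in\{0,1\}^r\iff\sigma\text{ is not a match}. \tag{7}$$
The program has polynomial length. At each position in it, the number of unknowns occurring both before and after that position is bounded by an absolute constant.

**The link.** Call each occurrence of an unknown in an instruction a *slot*. The variables of $\Gamma(I)$ are the terminals, the bits $\sigma_i$, and one variable $u_s$ for each slot $s$. The slots of an instruction, together with its bit if it has one, form its *block*. The blocks are disjoint and have at most 13 variables each. The feasible 0-1 points will be as follows.

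| $(y,y')$ | Condition on $(\sigma,u)$ |
|---|---|
| $(0,0)$ | Every block satisfies its instruction. |
| $(0,1)$ | $u=\mathbf 0$ |
| $(1,0)$ | $u=\mathbf 1$ |
| $(1,1)$ | Slots of the same unknown have equal values. |

For each instruction, let $Y$ be the set of 0-1 assignments to $y,y'$ and its block for which one of the following holds:

- $y=1$;
- $(y,y')=(0,0)$ and the block satisfies the instruction;
- $(y,y')=(0,1)$ and all slots of the block are zero.

Impose a fixed inequality description of $\operatorname{conv}Y$. In addition, impose
$$u_s\ge y-y',\qquad |u_s-u_{s'}|\le1-y, \tag{8}$$
the first for every slot $s$ and the second for consecutive slots $s,s'$ of the same unknown. These constraints come from a finite list, and their 0-1 solutions are exactly those in the table.

For each instruction, form a bag containing the terminals and its block. Add the most recent earlier slot of every unknown that occurs again in this instruction or later. These bags form a path decomposition of bounded width. Choose $t_0\ge15$ to be at least this width. Since each constraint between stages joins consecutive stages, the construction also gives (d), with the slots of the initial and final parts treated as global variables.

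**Proof of (a).** With its slots treated as distinct, each instruction has a 0-1 solution. Hence all four sets $P_{ab}$ are nonempty.

On the face $y=0$, the constraints (8) are vacuous. The remaining constraints place $y'$ together with each block in a 0-1 polytope, and these polytopes share only the coordinate $y'$. Any point of the face is therefore the mean of a feasible distribution: sample $y'$, and then sample the blocks conditionally on $y'$.

On the face $y=1$, the constraints from the sets $Y$ are vacuous, and (8) reads $u_s\ge1-y'$ and $u_s=u_{s'}$. Rounding $(\sigma,u,1-y')$ at a common uniform threshold shows that this face is integral.

**Proof of (b).** List the coordinates in the order $(y,y',\sigma,u)$. The sum $P_{01}+P_{10}$ is the convex hull of the points $(1,1,2\sigma,\mathbf 1)$ with $\sigma\in\{0,1\}^r$. Fix such a $\sigma$. By (7), the program has a solution. Let $u$ be the resulting vector of slot values.

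With its bit fixed and its slots treated as distinct, each instruction defines an integral polytope. Hence $(0,0,\sigma,u)\in P_{00}$. The vector $\mathbf 1-u$ is constant on the slots of each unknown, so $(1,1,\sigma,\mathbf 1-u)\in P_{11}$. These two points sum to $(1,1,2\sigma,\mathbf 1)$. Convexity of $P_{00}+P_{11}$ gives (b).

**Proof of (c).** Let $\sigma$ be a match, and put $\gamma^0:=(0,1,\sigma,\mathbf 0)$ and $\gamma^1:=(1,0,\sigma,\mathbf 1)$. Consider a distribution on feasible 0-1 points with mean on $[\gamma^0,\gamma^1]$. Its selection bits equal $\sigma$ almost surely. Let $\pi_{ab}$ be the probability of $(y,y')=(a,b)$. Since $y+y'$ has mean 1, we have $\pi_{00}=\pi_{11}$.

Suppose that this common value is positive. Let $u^{00}$ and $u^{11}$ be the corresponding conditional means of $u$. Every slot has the same mean as $y$, so
$$\pi_{00}u^{00}+\pi_{11}u^{11}+\pi_{10}\mathbf 1=(\pi_{10}+\pi_{11})\mathbf 1 .$$
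Hence $u^{00}=\mathbf 1-u^{11}$. The left side satisfies every instruction, and the right side is constant on the slots of each unknown. This vector therefore solves the program for $\sigma$, contradicting (7). Thus $\pi_{00}=\pi_{11}=0$, and the distribution is supported on $\{\gamma^0,\gamma^1\}$. □
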